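\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\rr}{\overline{\bf r}}
\newcommand{\ww}{\overline{\bf w}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\begin{document}

\title{On the Sparsest Critical Graphs for Index Coding with Unequal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest number $g$ of edges in a side information graph that supports given rational rates $r_1,\dots,r_m\in(0,1]$. Tahmasbi, Shahrasbi and Gohari found this number for equal rates. We treat unequal rates. If the largest rate $\rho$ is at most $1/2$, then $L\le g\le L+3\rho(L+m)$ for an explicit quantity $L$. In particular, $g\sim(\sum_i\sqrt{r_i})^2$ when $\rho\to0$ and $(\sum_i\sqrt{r_i})^2/m\to\infty$. With no restriction on $\rho$, we construct in polynomial time a supporting graph with at most $4g$ edges. If the rates take at most two values, we determine $g$ exactly. These three results hold for linear and non-linear codes, one-shot or asymptotic. Finally, in the asymptotic settings, we show that evaluating $g$ exactly for all rate vectors would decide membership of rational points in the capacity region of every bidirectional graph, and that non-linear codes sometimes need strictly fewer edges than linear codes.
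\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the index coding problem of Birk and Kol \cite{BK}, a sender holds $m$ messages and makes one broadcast to $m$ receivers. Receiver $i$ wants message $i$ and already knows some of the others. This knowledge is recorded in a directed graph, with an edge from $i$ to $j$ when receiver $i$ knows message $j$. The usual question is which rates a given graph supports. No general answer is known, and non-linear codes can outperform linear ones \cite{LS}.

Tahmasbi, Shahrasbi and Gohari \cite{TSG} fixed the rates instead, and called a supporting graph \emph{critical} if none of its edges can be spared. The first of their main results \cite[Theorem 1]{TSG} identifies the sparsest critical graph when all $m$ rates equal $r\in[1/m,1]$. It is the disjoint union of $\lfloor1/r\rfloor$ cliques of nearly equal size, whether the code is linear or non-linear, one-shot or asymptotic. For unequal rates their results are structural: outside the one-shot non-linear setting, every edge of a critical graph lies on a directed cycle. Arbabjolfaei and Kim \cite{AK1,AK2} gave further conditions for criticality, and Shi and Mishra \cite{SM} studied the tradeoff between the number of edges and a common rate by numerical optimization. We know of no earlier extension of the edge count in \cite{TSG} to unequal rates.

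\subsection{Connections with Extremal Graph Theory}
The equal-rate result is deduced in \cite{TSG} from Tur\'an's theorem. For unequal rates, the same reduction leads to a weighted question: how few edges can a graph have if each independent set has total weight at most one? The closest weighted Tur\'an theorems we know answer different questions. In \cite{AKZ} an edge is charged the sum of the weights of its ends. In \cite{BET} the weights enter the objective but not the constraint.

Our lower bounds use the weighted Caro--Wei inequality of Sakai, Togasaki and Yamazaki \cite{STY}, and a form of the symmetrization method of Zykov \cite{Zykov} and Motzkin and Straus \cite{MS}. We will also see that, for general rates, the weighted question and the coding question have different answers.

\subsection{Our contribution}
Throughout, rates are rational numbers in $(0,1]$. When the largest rate $\rho$ is at most $1/2$, we find the minimum number of edges plus $m$ to within a factor $1+3\rho$ (Theorem \ref{thm:small}). Disjoint cliques attain this accuracy. If large rates are allowed, disjoint cliques can lose an unbounded factor. We show that one additional clique, suitably joined to the others, brings the loss down to at most $4$ for every rate vector (Theorem \ref{thm:four}). For two distinct rates we give an exact formula, which contains the edge count of \cite{TSG} as a special case (Theorem \ref{thm:two}). All three theorems compare a one-shot binary XOR code with the best asymptotic non-linear code on any directed graph.

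We do not obtain an exact formula for all rate vectors. Theorem \ref{thm:hard} explains the obstacle: in the asymptotic settings, such a formula would solve the index coding problem for all bidirectional graphs.

Section \ref{sec:def} fixes the notation and Section \ref{sec:main} states the results. Open questions are in Section \ref{sec:future} and proofs in Section \ref{sec:proofs}. Four lemmas used in the proofs are collected in the Appendix.

\section{Definitions and Notations}\label{sec:def}
Graphs are directed and loopless, and \emph{we always count directed edges}. A graph is \emph{bidirectional} if the reverse of each edge is an edge. In such a graph, $d_v$ denotes the number of neighbors of $v$, so there are $\sum_v d_v$ edges. A clique on $n$ vertices has $n(n-1)$ edges.

We write $\tau(n,k)$ for the least number of edges in a disjoint union of $k$ possibly empty cliques with $n$ vertices in total. Thus
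$$\tau(n,k)=\lfloor n/k\rfloor\big(2n-k\lfloor n/k\rfloor-k\big)\qquad(k\ge1),$$
while $\tau(0,0)=0$ and $\tau(n,0)=\infty$ for $n>0$.

\begin{definition}{\bf Codes and Supported Rates}\\
A code for $\G$ maps messages from finite alphabets $\mathcal W_1,\dots,\mathcal W_m$ to a public message with $N\ge2$ possible values. Each node must recover its own message without error from the public message and the messages of its out-neighbors. The rate of node $i$ is $\log|\mathcal W_i|/\log N$. The code is linear if all alphabets are vector spaces over one finite field and all maps are linear.

The graph supports $\rr=(r_1,\dots,r_m)$ in the \emph{one-shot} sense if some code has rate at least $r_i$ at every node $i$. It supports $\rr$ in the \emph{asymptotic} sense if $\rr$ is a limit of rate vectors of codes. Allowing all codes, or only linear ones, gives four settings.
\end{definition}

A code can be repeated many times and its message alphabets then shrunk. Hence one-shot support implies asymptotic support, lowering rates preserves support, and in the asymptotic settings we may assume $N\to\infty$.

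\begin{definition}{\bf The Quantities $g$ and $t$}\\
In a given setting, $g(\rr)$ is the minimum number of edges of a graph that supports $\rr$. A bidirectional graph is \emph{admissible} if each of its independent sets has total rate at most $1$. The minimum number of edges of an admissible graph is $t(\rr)$.
\end{definition}

Every graph attaining $g(\rr)$ is critical. By Lemma \ref{lem:sym}, $t(\rr)\le g(\rr)$ in all four settings.

\begin{definition}{\bf The Quantity $L$}\\
For $T>0$, let
$$L_T(\rr)=\min\Big\{\sum_{i=1}^m(k_i-1):\ k_i\in\{1,2,\dots\},\ \sum_{i=1}^m\frac{r_i}{k_i}\le T\Big\},\qquad L(\rr)=L_1(\rr).$$
\end{definition}

Since $1/k=1-\sum_{j=1}^{k-1}1/(j(j+1))$, the number $L_T(\rr)$ is the least number of terms from the list
\begin{equation}\label{eq:list}
\frac{r_i}{j(j+1)},\qquad 1\le i\le m,\quad j\ge1,
\end{equation}
whose sum is at least $\sum_ir_i-T$. It is found by taking the largest terms first. This is the Huntington--Hill apportionment rule with populations $\sqrt{r_i}$.

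\begin{definition}{\bf Block Schedules}\label{def:block}\\
Number the nodes so that $r_1\ge\dots\ge r_m$. A block schedule assigns half-open subintervals of $[0,1)$ to the nodes as follows.
\begin{enumerate}
\item For some $0\le h\le m$, each node $u\le h$ receives $[1-r_u,1)$.
\item The other nodes are partitioned into blocks of consecutive indices. The nodes of a block share one interval, whose length is the largest rate in the block. These intervals are laid end to end from $0$, in decreasing order of index. Their total length must be at most $1$.
\end{enumerate}
The graph of the schedule joins two nodes in both directions when their intervals meet. The least number of edges in such a graph is $U(\rr)$.
\end{definition}

The choice $h=m$ is always allowed, and $h=0$ gives a disjoint union of cliques. By Lemma \ref{lem:xor}, the graph of any block schedule supports $\rr$ with a one-shot binary linear code.

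\section{Main Results}\label{sec:main}

\begin{theorem}{\bf Minimum Number of Edges for Small Rates}\label{thm:small}\\
Let $\rr\in(0,1]^m$ be rational with $\rho=\max_ir_i\le1/2$. In each of the four settings,
$$L(\rr)\le g(\rr)\le U(\rr)\le L(\rr)+3\rho\,\big(L(\rr)+m\big).$$
Some disjoint union of cliques supports $\rr$ and satisfies the last bound.
\end{theorem}

\begin{corollary}\label{cor:sqrt}
Under the same assumptions, with $\sigma=\sum_i\sqrt{r_i}$,
$$\sigma^2-m\le g(\rr)\le\sigma^2+3\rho(\sigma^2+m).$$
Hence $g(\rr)=(1+o(1))\sigma^2$ whenever $\rho\to0$ and $\sigma^2/m\to\infty$.
\end{corollary}

\begin{remark}
No bound on the ratios between the rates is assumed. The error term in Theorem \ref{thm:small} has the right order. Indeed, let all rates equal $\rho=2/(2k+1)$ with $k\ge2$, and let $k(2k+1)$ divide $m$. Then $L+m=\rho m^2$ and $g+m=m^2/k$, so $g-L\ge\rho(L+m)/2$.
\end{remark}

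\begin{example}
Let $\rr=(1,1/n,\dots,1/n)$, with $n$ small rates. The first node must be joined in both directions to all the others, and this star suffices. So $g(\rr)=2n$. The only disjoint union of cliques supporting $\rr$ is the complete graph, with $n(n+1)$ edges. The star is the graph of a block schedule with $h=1$.
\end{example}

\begin{theorem}{\bf A Constant Factor for All Rates}\label{thm:four}\\
For every rational $\rr\in(0,1]^m$, and in each of the four settings,
$$\tfrac14U(\rr)\le g(\rr)\le U(\rr).$$
A block schedule attaining $U(\rr)$ can be found in polynomial time.
\end{theorem}

\begin{theorem}{\bf Minimum Number of Edges for Two Rates}\label{thm:two}\\
Let $m_a\ge1$ nodes have rate $a$ and the other $m_b\ge0$ nodes have rate $b$, where $0<b<a\le1$ are rational. In each of the four settings,
\begin{equation}\label{eq:two}
g(\rr)=t(\rr)=\min\Big\{\tau(m_a-x,q)+\tau(m_b-y,p)+\tau(y,\ell)+x(x-1)+2xy\Big\}.
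\end{equation}
The minimum is over integers $1\le x\le m_a$, $0\le y\le m_b$ and $p,q,\ell\ge0$ satisfying
\begin{equation}\label{eq:twocon}
qa+pb+\max(a,\ell b)\le1.
\end{equation}
It is attained by a graph in which all components except at most one are cliques. The exceptional component is a clique of rate-$a$ nodes, completely joined to disjoint cliques of rate-$b$ nodes.
\end{theorem}

\begin{remark}
For $m_b=0$, the formula reduces to $\tau(m_a,\lfloor1/a\rfloor)$, the count in \cite[Theorem 1]{TSG}. That theorem also proves uniqueness of the extremal graph, which we do not claim for two rates.
\end{remark}

\subsection{Structure of the Sparsest Graphs for General Rates}
With many distinct rates, an arbitrary bidirectional index coding problem can be forced to appear inside the sparsest graph.

\begin{theorem}{\bf Embedding a Bidirectional Problem}\label{thm:hard}\\
Given a bidirectional graph $\F$ on $n$ vertices and a rational $\ww\in(0,1]^n$, one can explicitly construct a rational rate vector $\rr$ and a bidirectional graph $\G^*$, containing $\F$ as an induced subgraph, with the following properties in each of the two asymptotic settings.

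\textbf{a)} Any graph that supports $\rr$ and has no more edges than $\G^*$ is equal to $\G^*$.

\textbf{b)} $\G^*$ supports $\rr$ if and only if $\F$ supports $\ww$.

Consequently, $g(\rr)$ equals the number of edges of $\G^*$ if $\F$ supports $\ww$, and is larger otherwise.
\end{theorem}

\begin{corollary}\label{cor:fail}
The following hold for asymptotic index coding.

\textbf{a)} Every bidirectional graph is an induced subgraph of the unique sparsest graph for some rate vector.

\textbf{b)} Some rate vector with at most ten distinct entries has $g(\rr)>t(\rr)$.

\textbf{c)} For some rate vector, $g(\rr)$ is strictly smaller for non-linear codes than for linear codes.
\end{corollary}

\section{Future Work}\label{sec:future}
We do not expect the constant $4$ in Theorem \ref{thm:four} to be best possible. The least number of distinct rates for which asymptotic coding can have $g>t$ lies between three and ten, and it would be interesting to find it. We also do not know whether $g$ is computable. A strict threshold problem for the broadcast rate of directed graphs was recently shown to be undecidable \cite[Theorem 9]{Undec}. To apply Theorem \ref{thm:hard}, one would need such a result for membership in the closed capacity region of a bidirectional graph.

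\section{Proofs}\label{sec:proofs}
Lemmas \ref{lem:sym} and \ref{lem:xor} give $t(\rr)\le g(\rr)\le U(\rr)$ in every setting. In the first two subsections we assume $r_1\ge\dots\ge r_m$.

\subsection{Proof of Theorem \ref{thm:small} and Corollary \ref{cor:sqrt}}
\emph{(I) Lower bound:} By Lemma \ref{lem:cw}, an admissible graph satisfies $\sum_ir_i/(d_i+1)\le1$. It has $\sum_id_i$ edges, so $L\le t\le g$.

\emph{(II) Achievability:} If $\sum_ir_i\le1$, singleton blocks give $U=0$. We may therefore assume $\rho m>1$.

Let $(k_i)$ attain $L$, and put $K=\sum_ik_i=L+m$ and $S=\sum_ir_i/k_i\le1$. The $L$ terms of \eqref{eq:list} with $j<k_i$ sum to $\sum_ir_i-S$. The $K$ terms with $k_i\le j<2k_i$ sum to $S/2$. Since $\lceil2\rho K\rceil\le K$, we can take the largest $\lceil2\rho K\rceil$ of the latter, and they sum to at least $\rho S$. Together the chosen terms sum to at least $\sum_ir_i-(1-\rho)$. As $\rho K>1$, this proves
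$$L_{1-\rho}\le L+\lceil2\rho K\rceil\le L+3\rho(L+m).$$

Apply Lemma \ref{lem:block} with integers $\kappa_i$ attaining $L_{1-\rho}$. By part (i), the cliques on the resulting blocks have at most $\sum_i(\kappa_i-1)=L_{1-\rho}$ edges. The first block has length $\rho$. By part (ii) with $j=0$, the others have total length at most $\sum_ir_i/\kappa_i\le1-\rho$. The blocks thus form a block schedule with $h=0$, which proves the theorem.

For the corollary, the Cauchy--Schwarz inequality gives $\sigma^2\le(\sum_ik_i)(\sum_ir_i/k_i)\le L+m$. The choice $k_i=\lceil\sigma\sqrt{r_i}\rceil$ is feasible and gives $L\le\sigma^2$. Substitute these bounds in the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:four}}
Take an admissible graph with $E=t(\rr)$ edges. We construct a block schedule with at most $4E$ edges.

\emph{Part 1: isolated vertices.} Suppose that an isolated vertex has a larger rate than a non-isolated one, and exchange their places in the graph. Every maximal independent set contains all isolated vertices, so none gains weight. After finitely many exchanges, we may assume that the non-isolated vertices are $1,\dots,n$. Note that $E\ge n$.

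Put $T=1-\sum_{i>n}r_i$. Every independent subset of $\{1,\dots,n\}$ has total rate at most $T$. Make each isolated vertex a singleton block; these blocks fill $[0,1-T)$. If $n\le5$, put the remaining vertices, if any, in one block. It fits because $r_1\le T$, and it has $n(n-1)\le4E$ edges. Assume from now on that $n\ge6$.

\emph{Part 2: constraints on the degrees.} For $v\le n$ let $k_v=d_v+1\ge2$. Let $p_1\ge\dots\ge p_n$ be the numbers $r_v/k_v$ in decreasing order, and put $R_j=\sum_{j<i\le n}p_i$. Then
\begin{equation}\label{eq:tail}
R_0\le T,\qquad r_u+R_{k_u}\le T\quad(1\le u\le n).
\end{equation}
The first inequality is Lemma \ref{lem:cw}. For the second, apply that lemma to the $n-k_u$ vertices of $\{1,\dots,n\}\setminus\{u\}$ not adjacent to $u$. Their values $r_v/k_v$ sum to at least $R_{k_u}$, and $u$ can be added to any independent set among them.

Define $\kappa_i=r_i/p_i$. Since $r_v/k_v\le r_v/2$ for every $v$, the sorted sequences satisfy $p_i\le r_i/2$. Also, $(r_i)$ is non-increasing and $(1/p_i)$ is non-decreasing, so the rearrangement inequality applies. We obtain
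\begin{equation}\label{eq:kappa}
\kappa_i\ge2,\qquad\sum_{i\le n}\kappa_i\le\sum_{v\le n}r_v\cdot\frac{k_v}{r_v}=E+n.
\end{equation}

\emph{Part 3: the schedule.} Apply Lemma \ref{lem:block} to $r_1,\dots,r_n$ and these $\kappa_i$. It yields blocks $I_s=\{c_{s-1}+1,\dots,c_s\}$ of sizes $n_s$. Put
$$B=\sum_sn_s(n_s-1),\qquad Q=\sum_sn_s^2=B+n.$$
Part (i) of the lemma, together with \eqref{eq:kappa}, gives
\begin{equation}\label{eq:B}
B\le\sum_{i\le n}\Big(\kappa_i-1+\frac1{4\kappa_i}\Big)\le E+\frac n8.
\end{equation}
Take $h=n_1\ge1$, so that the nodes of $I_1$ receive the intervals ending at $1$. Lay out the other nonempty blocks from time $1-T$, in decreasing order of index. By part (ii) of the lemma, their total length is at most $R_0\le T$. This is a valid block schedule.

\emph{Part 4: counting edges.} Fix $u\le h$, and let $s=s(k_u)\ge2$ be the index from part (ii) of the lemma. The blocks $I_{s'}$ with $s'>s$, and the singleton blocks of Part 1, all end by time $1-T+R_{k_u}$. By \eqref{eq:tail} this is at most $1-r_u$. Hence $u$ has at most $c_s-h$ neighbors outside $I_1$. We claim that
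\begin{equation}\label{eq:nbr}
c_s-h\le(k_u-2)+\frac{Q+4}{2h}.
\end{equation}
If $s=2$, this follows from $2hn_2\le h^2+n_2^2\le Q$ and $k_u\ge2$. If $s\ge3$, part (iii) of the lemma gives $c_{s-2}\le k_u$, so
$$c_s-h\le(k_u-2)+(n_{s-1}+n_s-h+2).$$
Using $2hz-h^2\le z^2$ for $z=n_{s-1}$ and for $z=n_s$, we get
$$2h(n_{s-1}+n_s-h+2)\le n_{s-1}^2+n_s^2+4h\le Q-h^2+4h\le Q+4.$$
This proves \eqref{eq:nbr}.

We have $\sum_{u\le h}(k_u-2)\le\sum_{u\le n}(k_u-2)=E-n$. By \eqref{eq:nbr} and \eqref{eq:B}, the number of edges of the schedule is at most
$$B+2(E-n)+Q+4=2B+2E-n+4\le4E-\frac{3n}4+4\le4E,$$
where the last step uses $n\ge6$.

\emph{Part 5: the algorithm.} Fix $h$. For $h\le i\le m$ and $0\le c\le m^2$, consider layouts of the nodes $i+1,\dots,m$ in blocks, of total length at most $1$, such that at most $c$ edges meet these nodes. Let $f(i,c)$ be the least total length of such a layout, or $\infty$ if there is none. Thus $f(m,c)=0$.

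Appending the block $\{i'+1,\dots,i\}$, where $h\le i'<i$, to a layout of length $z$ gives length $z'=z+r_{i'+1}$. If $z'\le1$, the number of new edges is
$$(i-i')(i-i'-1)+2(i-i')\,\big|\{u\le h:\ 1-r_u<z'\}\big|.$$
Both this number and $z'$ are non-decreasing in $z$. It is therefore enough to extend one shortest layout for each pair $(i,c)$, and the table is filled in polynomial time. Finally, $U(\rr)$ is the minimum of $h(h-1)+c$ over all $h$ and $c$ with $f(h,c)\le1$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:two}}
Call the nodes of rate $a$ heavy and the others light.

\emph{(I) Achievability:} Take parameters satisfying \eqref{eq:twocon} for which the expression in \eqref{eq:two} is finite. Choose disjoint intervals in $[0,1)$: $q$ of length $a$, $p$ of length $b$, and one interval $J$ of length $\max(a,\ell b)$. Spread $m_a-x$ heavy nodes evenly over the first $q$ intervals, and $m_b-y$ light nodes evenly over the next $p$. Give $J$ to the remaining $x$ heavy nodes. Spread the remaining $y$ light nodes evenly over $\ell$ disjoint subintervals of $J$ of length $b$. By Lemma \ref{lem:xor} the resulting graph supports $\rr$, and its number of edges is the expression in \eqref{eq:two}.

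\emph{(II) Lower bound:} In a bidirectional graph, put two vertices in the same \emph{class} if they have the same rate and the same closed neighborhood. Each class is a clique, and two classes are joined either completely or not at all. Among admissible graphs with $t(\rr)$ edges, choose one with the fewest classes. Let $\Phi$ be the undirected graph on its classes, and let $\xi$ be the vector of class sizes. The number of edges is $P(\xi)-m$, where
$$P(\xi)=\sum_i\xi_i^2+2\sum_{\{i,j\}\in\Phi}\xi_i\xi_j.$$
An independent set contains at most one vertex of each class. So we may replace $\xi$ by any non-negative integer vector with the same heavy total and the same light total, and the graph remains admissible.

We claim that no nonzero vector $z$ with entries in $\{0,\pm1\}$, summing to zero over the heavy classes and over the light classes, has $P(z)=0$. Otherwise $P(\xi+kz)$ is an affine function of $k$. Both $\xi+z$ and $\xi-z$ are allowed, so this function is constant by minimality. Increasing the integer $k$ until a coordinate vanishes gives an optimal graph with fewer classes, a contradiction.

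Write $e_i$ for the unit vectors. If two classes $i,j$ of equal rate were adjacent, then $z=e_i-e_j$ would have $P(z)=2-2=0$. Hence every edge of $\Phi$ joins a heavy class to a light one. Next, suppose that heavy classes $i,i'$ have incomparable neighborhoods. Choose $j$ adjacent to $i$ but not $i'$, and $j'$ adjacent to $i'$ but not $i$. Then $z=e_i-e_j-e_{i'}+e_{j'}$ has $P(z)=4-4=0$. Hence the neighborhoods of the heavy classes form a chain.

Suppose now that there are two non-isolated heavy classes $i\ne i'$, where $i$ has the largest neighborhood in the chain. Let $j$ belong to the smallest nonempty neighborhood. Every non-isolated light class is adjacent to $i$, and every non-isolated heavy class is adjacent to $j$. Delete the edge $\{i,j\}$. Any new independent set consists of $i$, $j$ and isolated classes of $\Phi$. Replacing $j$ by $i'$ turns it into an independent set of $\Phi$ of larger weight. The graph is therefore still admissible and has fewer edges, a contradiction.

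So $\Phi$ consists of a star with a heavy center and $\ell\ge0$ light leaves, together with $q$ further heavy classes and $p$ further light classes, all isolated. Admissibility is exactly \eqref{eq:twocon}. Let $x$ be the size of the center and $y$ the total size of the leaves. By the definition of $\tau$, the number of edges is at least the expression in \eqref{eq:two}. Since $t\le g$, the proof is complete. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:hard}}
Let $\mathcal V$ be the vertex set of $\F$, and let $f_1,\dots,f_s$ be its unordered pairs of adjacent vertices. Put $b_0=3^{-s}$ and $b_j=2\cdot3^{j-1-s}$ for $1\le j\le s$. Then
\begin{equation}\label{eq:b}
b_0+\dots+b_s=1,\qquad b_j>b_0+\dots+b_{j-1}\quad(j\ge1).
\end{equation}
Starting from $E_0=0$, choose disjoint sets $Y_j$ of new vertices, and define $K_j$ and $E_j$, by
$$|Y_j|=2E_{j-1}+1,\qquad K_j=Y_j\cup f_j,\qquad E_j=E_{j-1}+|K_j|(|K_j|-1).$$
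Let $\G^*$ be the graph on $\mathcal V\cup Y_1\cup\dots\cup Y_s$ formed by the cliques on $K_1,\dots,K_s$. These cliques are edge-disjoint, so $\G^*$ has $E_s$ edges. It induces $\F$ on $\mathcal V$. Set
$$r_y=b_j\quad(y\in Y_j),\qquad r_v=b_0w_v+\sum_{j:\,v\in f_j}b_j\quad(v\in\mathcal V).$$
All these rates lie in $(0,1]$.

\subsubsection{Proof of part (a)}
Let $\G$ support $\rr$ with at most $E_s$ edges. We show by downward induction on $j$ that $K_j$ is a clique of $\G$.

Assume this for all $i>j$. At most $E_j$ edges of $\G$ lie outside those cliques, and they touch at most $2E_j$ vertices. For $i>j$ we have $|Y_i|>2E_j$, so some $y_i\in Y_i$ meets no edge other than those of the clique $K_i$. For distinct $u,v\in K_j$, consider
$$S=\{u,v\}\cup\{y_i:\ i>j,\ K_i\cap\{u,v\}=\emptyset\}.$$
This set meets $K_i$ for every $i>j$, and it meets $K_j$ twice. By \eqref{eq:b}, its total rate is at least $2b_j+\sum_{i>j}b_i>1$. By Lemma \ref{lem:sym}, it contains a directed cycle. The vertices $y_i$ are isolated within $S$, so $u$ and $v$ are joined in both directions.

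Thus $\G$ contains $\G^*$, and the edge count forces equality.

\subsubsection{Proof of part (b)}
Take a code for $\F$ with rate vector $\ww'$ and public alphabet of size $N$. For each $j\ge1$, give every node of $K_j$ an additional message component in an abelian group of order $N^{b_j/b_0}$, and broadcast the sum of these components. In the linear case, use a vector space over the same field. This is a code for $\G^*$ with public alphabet of size $N^{1/b_0}$. Its rates are those defining $\rr$, with $\ww'$ in place of $\ww$. Letting $\ww'\to\ww$ proves one direction.

For the converse, take codes for $\G^*$ with $N\to\infty$ and rates tending to $\rr$. Keep one vertex $y_j$ of each $Y_j$, and fix the messages of the other vertices of $Y_j$ to zero. Put
$$D_v=\prod_{j:\,v\in f_j}|\mathcal W_{y_j}|,\qquad\delta=\frac1N\prod_{j=1}^s|\mathcal W_{y_j}|.$$
Then
\begin{equation}\label{eq:sizes}
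|\mathcal W_v|/D_v=N^{b_0w_v+o(1)},\qquad\delta=N^{-b_0+o(1)}.
\end{equation}

Choose a largest set of message tuples sharing one public message; in the linear case, choose the kernel. Within this set, the message at $y_j$ is determined by the two messages at $f_j$. So the set projects injectively onto a set $C\subseteq\prod_{v\in\mathcal V}\mathcal W_v$, and $C$ has density at least $\delta$.

For $x\in C$, let $\Lambda_v(x)$ be the set of values $x'_v$ over all $x'\in C$ that agree with $x$ on the neighbors of $v$ in $\F$. Node $v$ decodes from these neighbors and the vertices $y_j$ with $v\in f_j$. Therefore $|\Lambda_v(x)|\le D_v$. We remove this ambiguity by shrinking the alphabets.

\emph{Linear case:} Choose a complement $A_v$ of the subspace $\Lambda_v(0)$ in $\mathcal W_v$, so that $|A_v|\ge|\mathcal W_v|/D_v$. Let $A=\prod_vA_v$. Encode $x\in A$ by its coset modulo $C\cap A$. There are at most $1/\delta$ cosets. If an element of $C\cap A$ vanishes on the neighbors of $v$, its coordinate at $v$ lies in $\Lambda_v(0)\cap A_v=\{0\}$. Hence every node can decode, by a linear map. By \eqref{eq:sizes}, this code for $\F$ has rates at least $w_v-o(1)$.

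\emph{Non-linear case:} Independently for each $v$, choose a uniformly random subset $A_v\subseteq\mathcal W_v$ of size
$$\lfloor|\mathcal W_v|/(2nD_v)\rfloor=N^{b_0w_v+o(1)},$$
and let $A=\prod_vA_v$. Call $x\in C\cap A$ \emph{good} if $\Lambda_v(x)\cap A_v=\{x_v\}$ for every $v$. Given $x\in A$, any fixed symbol other than $x_v$ lies in $A_v$ with probability at most $1/(2nD_v)$. By the union bound, $x$ is then good with probability at least $1/2$. So for some choice of $A$, the set $C'$ of good tuples has density at least $\delta/2$ in $A$.

Two tuples of $C'$ that agree on the neighbors of $v$ have the same list $\Lambda_v$, and hence agree at $v$. We turn $C'$ into a code by the usual covering argument (see \cite{AHLSW}). Identify each $A_v$ with a cyclic group. Every translate of $C'$ has the same decoding property. With $M=\lceil(2/\delta)\ln|A|\rceil+1$ independent random translates, the expected number of uncovered points of $A$ is at most $|A|e^{-M\delta/2}<1$. So some $M$ translates cover $A$. Broadcast the index of a translate that contains the message tuple. Since $\ln|A|=O(\log N)$, we have $M=N^{b_0+o(1)}$, and the rates of this code for $\F$ tend to $\ww$. \hfill$\blacksquare$

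\subsection{Proof of Corollary \ref{cor:fail}}
For part (a), apply Theorem \ref{thm:hard} with all $w_v=1/n$, a vector that every $n$-vertex graph supports.

For part (b), let $\F$ be the bidirectional $5$-cycle and let all $w_v=1/2$. Then $\rr$ has at most ten distinct entries. An independent set of $\G^*$ meets each $K_j$ at most once and contains at most two vertices of $\F$. By \eqref{eq:b}, $\G^*$ is admissible, so $t(\rr)\le E_5$. The largest common rate supported by the $5$-cycle is $2/5$ \cite{BKL}, so $g(\rr)>E_5$.

For part (c), we need a bidirectional graph on which non-linear codes beat linear codes over every field and of every block length. We use the graph-and-complement argument of \cite{Alon,LS}; see also \cite{BC} for block matrices. Let $\mathsf H$ have the $4060$ three-element subsets of $\{1,\dots,30\}$ as vertices, with $X$ and $Y$ adjacent when $|X\cap Y|=1$. Let $\F$ be the disjoint union of $\mathsf H$ and its complement $\overline{\mathsf H}$, and let all $w_v=1/62$.

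The matrix $(|X\cap Y|)$ over $\mathbb F_2$ has nonzero diagonal and vanishes at the non-edges of $\mathsf H$. The matrix $(|X\cap Y|-1)$ over $\mathbb F_3$ has the same properties for $\overline{\mathsf H}$. Both have rank at most $31$. Broadcasting the combinations given by a basis of the rows shows that each graph supports the common rate $1/31$. By time division, $\F$ supports $\ww$ with asymptotic non-linear codes.

Now take a linear code for $\F$ over any field, with $k$ public symbols and at least $l$ symbols per message. Restrict each message to $l$ symbols. Compose the encoder with the part of each decoder that acts on the public message. This gives block matrices $M$ for $\mathsf H$ and $M'$ for $\overline{\mathsf H}$, each of rank at most $k$, with $l\times l$ identity blocks on the diagonal and zero blocks at non-edges. The submatrix of $M\otimes M'$ with blocks $M_{XY}\otimes M'_{XY}$ is an identity matrix of order $4060\,l^2$. Hence $k^2\ge4060\,l^2$, and $l/k<1/63$. So linear codes do not support $\ww$, and Theorem \ref{thm:hard} finishes the proof. \hfill$\blacksquare$

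\appendices
\section{Four Useful Lemmas}
The first three lemmas are known or standard. The first sentence of Lemma \ref{lem:sym} is the acyclic set bound of \cite{BBJK}, in the form given in \cite[Appendix A]{TSG}. Its second sentence follows by the forward and backward edge argument of \cite{TSG}.

\begin{lemma}\label{lem:sym}
If $\G$ supports $\rr$ in any of the four settings, then every vertex set that contains no directed cycle has total rate at most $1$. Consequently $t(\rr)\le g(\rr)$.
\end{lemma}
\begin{proof}
We deduce the second statement from the first. Split the edges $(i,j)$ of $\G$ according to whether $i<j$ or $i>j$. Keep the smaller part and add the reverses of its edges. The resulting bidirectional graph has no more edges than $\G$. Within any of its independent sets, all edges of $\G$ belong to the other part, so there is no directed cycle. The new graph is therefore admissible.
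\end{proof}

\begin{lemma}\label{lem:xor}
Give each node $i$ a half-open interval in $[0,1)$ with rational endpoints and length at least $r_i$. Join two nodes in both directions when their intervals meet. This graph supports $\rr$ with a one-shot binary linear code.
\end{lemma}
\begin{proof}
This is a fractional clique cover. Cut $[0,1)$ into equal slots so that each interval is a union of slots. A message has one bit for each slot of its interval. For each slot, broadcast the XOR of the bits assigned to it. A node using that slot knows all the other bits in the sum.
\end{proof}

\begin{lemma}[\cite{STY}]\label{lem:cw}
Every vertex set $S$ of a bidirectional graph contains an independent set of total rate at least $\sum_{v\in S}r_v/(d_v+1)$.
\end{lemma}
\begin{proof}
Order $S$ at random, and keep each vertex that precedes all its neighbors in $S$. The kept set is independent and contains $v$ with probability at least $1/(d_v+1)$.
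\end{proof}

The last lemma rounds prescribed clique sizes to an actual partition. Let $\varphi$ be the function on $[0,\infty)$ that equals $x(x-1)$ at integers and is linear between consecutive integers. It is convex, and $\varphi(x)\le x(x-1)+1/4$.

\begin{lemma}\label{lem:block}
Let $r_1\ge\dots\ge r_n>0$, and let $\kappa_1,\dots,\kappa_n\ge1$ be real. For $0\le j\le n$, put $q_j=\sum_{i\le j}1/\kappa_i$ and $s(j)=\lceil q_j\rceil+1$. There are integers $0=c_0<c_1\le c_2\le\cdots$, eventually equal to $n$, with the following properties. Here $n_s=c_s-c_{s-1}$, and the length of block $s$ is $\lambda_s=r_{c_{s-1}+1}$ if $n_s>0$ and $\lambda_s=0$ otherwise.
\begin{itemize}
\item[(i)] $\sum_sn_s(n_s-1)\le\sum_i\varphi(\kappa_i)/\kappa_i$.
\item[(ii)] $\sum_{s>s(j)}\lambda_s\le\sum_{i>j}r_i/\kappa_i$ for $0\le j\le n$.
\item[(iii)] $c_{s(j)-2}\le j$ for $1\le j\le n$.
\end{itemize}
\end{lemma}
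\begin{proof}
Let $\nu$ be the continuous function on $[0,\infty)$ that has $\nu(q_i)=i$, has slope $\kappa_i$ on $(q_{i-1},q_i)$, and equals $n$ beyond $q_n$. For $\theta\in[0,1)$, put $c_s=\lfloor\nu(s)+\theta\rfloor$. Then $c_0=0$, and $c_1\ge1$ because $q_1\le1$.

Choose $\theta$ uniformly at random, and let $x_s=\nu(s)-\nu(s-1)$. Then $n_s\in\{\lfloor x_s\rfloor,\lceil x_s\rceil\}$ and $\mathbb E\,n_s=x_s$. By Jensen's inequality,
$$\mathbb E\,[n_s(n_s-1)]=\varphi(x_s)\le\int_{s-1}^s\varphi(\nu'(z))\,dz.$$
Since $\varphi(0)=0$, the right sides sum to $\sum_i\varphi(\kappa_i)/\kappa_i$. So (i) holds for some $\theta$. We show that (ii) and (iii) hold for every $\theta$.

Let $\psi(z)=r_i$ on $(q_{i-1},q_i]$, and let $\psi(z)=0$ beyond $q_n$. Suppose $s\ge1$ and $n_{s+1}>0$. Then $c_s<n$, so $s<q_n$. For $z\in(s-1,s]$ we have $\psi(z)=r_{\lceil\nu(z)\rceil}$ and
$$\lceil\nu(z)\rceil\le\lfloor\nu(s)\rfloor+1\le c_s+1.$$
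Hence $\lambda_{s+1}\le\int_{s-1}^s\psi$. This also holds trivially when $n_{s+1}=0$. Summing over $s\ge s(j)$ and using $s(j)-1\ge q_j$ gives
$$\sum_{s>s(j)}\lambda_s\le\int_{q_j}^\infty\psi=\sum_{i>j}\frac{r_i}{\kappa_i},$$
which is (ii). Finally, for $j\ge1$ we have $0\le s(j)-2<q_j$. Thus $\nu(s(j)-2)\le j$, which gives (iii).
\end{proof}

\end{document}
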